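# The number of ordered regions under an arbitrary norm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Continuous location; Ordered median problem; Ordered regions; Bisectors; Normed planes

**Abstract.** The ordered median function of $M$ demand points has one expression for each ranking of the weighted distances. This paper counts the rankings without ties that can occur under an arbitrary norm. In the plane with equal weights, the largest possible number lies between $2^{M-1}$ and $M^6 2^M$. For any positive weights, we show that it equals an explicit multinomial coefficient up to a factor $M^6$. An open dense set of norms reaches this coefficient with suitably placed demand points. With a fixed number $w$ of distinct weights, the exponential growth rate is exactly $2w$, and it is the same for planar gauges and for undirected networks on a fixed surface. In dimension three or more, all $M!$ rankings can occur.

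## 1. Introduction

The ordered median function contains the median, center and $k$-centrum objectives of location theory as special cases [1,2]. Its analysis rests on the ordered regions, the sets on which the weighted distances to the demand points keep a fixed order. Solution methods move through these regions, both for polyhedral gauges [3] and for $\ell_p$-norms with $1\le p\le 2$, the case treated by Espejo, Rodríguez-Chía and Valero [4]. The latter paper closes by pointing to smooth gauges as a direction for research. This raises a basic question: how many ordered regions can $M$ demand points have when the norm is arbitrary?

For particular norms the answer is polynomial. The Euclidean maximum is known exactly [5,6] and has order $M^4$ in the plane. The same order holds for $\ell_1$ and $\ell_\infty$ [7,8], and [9] treats sums of Euclidean distances. A polyhedral gauge with $G$ extreme points gives $O(M^4G^2)$ regions [3]. For $\ell_p$-norms, the bound $O(M^4)$ follows from general results on o-minimal structures [10,11].

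These bounds depend on a limit on how often two bisectors cross. For a general norm, however, two bisectors may meet infinitely often [12], and further irregularities appear in dimension three [13]. Rankings under arbitrary norms are considered in [14], which asks when given rankings can be realized. We have found no earlier estimate of their number.

We show that in the plane the answer is governed by how many demand points share a weight. If the distinct weights occur $m_1,\dots,m_w$ times, the maximum number of rankings without ties is, within a factor $M^6$,

$$\Phi=\frac{M!}{\prod_{c=1}^{w}\lfloor m_c/2\rfloor!\,\lceil m_c/2\rceil!}.$$

The upper bound comes from a structural result. For every norm, $O(M^3)$ straight lines cut the plane into cells in which the demand points of each weight form two lists that are already sorted. Conversely, after an arbitrarily small change of the norm, the demand points can be placed so that every way of merging such lists occurs.

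The remaining sections are arranged in the following way. Section 2 gives the model. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 deals with gauges and networks. We finish with some conclusions and an appendix containing a technical lemma.

## 2. The model

Let $N$ be a norm on $\mathbb R^n$, let $a_1,\dots,a_M$ be demand points, $M\ge2$, and let $\omega_1,\dots,\omega_M$ be positive weights. Put $d_i(x)=\omega_iN(x-a_i)$, and denote these values in non-decreasing order by $d_{(1)}(x),\dots,d_{(M)}(x)$. The ordered median problem is

$$\min_x F(x)=\sum_{i=1}^M\lambda_i\,d_{(i)}(x). \tag{1}$$

The function $F$ is convex if $0\le\lambda_1\le\dots\le\lambda_M$ (see [1]).

**Definition 2.1.** The *ordered region* of a permutation $\sigma$ is $O_\sigma=\{x: d_{\sigma_1}(x)\le\dots\le d_{\sigma_M}(x)\}$. A point where all these inequalities are strict is a *witness* of $\sigma$. A region with a witness is *proper*, and $R$ denotes the number of proper regions.

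Ties must be excluded, since a point where all the $d_i$ agree belongs to all $M!$ regions.

**Definition 2.2.** A *class* is a maximal set of indices with the same weight. If the classes have sizes $m_1,\dots,m_w$, we put

$$\Phi(\omega)=\frac{M!}{\prod_{c}\lfloor m_c/2\rfloor!\,\lceil m_c/2\rceil!},\qquad \Psi(\omega)=M!\prod_{c}\frac{2^{m_c-1}}{m_c!}.$$

Both numbers are at most $(2w)^M$, by the multinomial theorem.

**Example 2.1.** Consider 30 points of equal weight in the plane, so that there are about $2.7\cdot10^{32}$ permutations. The Euclidean norm gives $R\le 90\,771$ [6]. We will see that every norm gives $R<1.2\cdot10^{16}$, and that $R\ge2^{29}$ is possible.

We call a norm *regular* if it is strictly convex and differentiable outside the origin. Its gradient is then continuous there. Norms are given the topology of uniform convergence on bounded sets, in which the regular norms are dense [15]. The same terms and facts apply to gauges.

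## 3. An upper bound for every planar norm

We first show how one point of a bisector decides the comparison of two distances on a whole cone. This is the known double cone property of bisectors (see [16]), and we include its short proof.

**Lemma 3.1.** *Let $N(o-a)=N(o-b)$. If $x=o+\alpha(a-o)-\beta(b-o)$ with $\alpha,\beta\ge0$, then $N(x-a)\le N(x-b)$.*

**Proof.** Take $o=0$. Since $b-x=(1+\beta)b-\alpha a$, we have $N(b-x)\ge|1+\beta-\alpha|\,N(a)$. Moreover,

$$(1+\beta)(a-x)=\beta(b-x)+(1+\beta-\alpha)a.$$

Hence $(1+\beta)N(a-x)\le(1+\beta)N(b-x)$. □

A *cell* of a finite family of lines is a connected component of the complement of their union.

**Lemma 3.2.** *For any norm on $\mathbb R^2$ and any points $a_1,a_2,a_3$, there are lines $L_i\ni a_i$, $i=1,2,3$, with the following property. For each of their cells there are $i\ne j$ such that $N(x-a_i)\le N(x-a_j)$ throughout the cell.*

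**Proof.** Suppose first that $N$ is regular and the points are not collinear. Consider

$$f(x)=\big(N(x-a_1)-N(x-a_3),\;N(x-a_2)-N(x-a_3)\big).$$

By the mean value theorem, as $r\to\infty$,

$$f(ru)\to\big(\langle\nabla N(u),a_3-a_1\rangle,\;\langle\nabla N(u),a_3-a_2\rangle\big)$$

uniformly for $u$ on the unit circle. The map $\nabla N$ has winding number one, because $\langle\nabla N(u),u\rangle>0$. The limit is its composition with an invertible linear map. Thus $f$ has non-zero winding number on large circles, and it vanishes at some point $o$. This point is equidistant from the $a_i$, and so differs from each of them.

Let $L_i$ be the line through $o$ and $a_i$, that is, the zero set of $l_i(x)=\det(x-o,a_i-o)$. On a given cell, two of these functions, say $l_i$ and $l_j$, have the same sign. The vectors $a_i-o$ and $a_j-o$ are different and have equal norms, and the signs show that they are not opposite. Hence $D=\det(a_i-o,a_j-o)\ne0$, and

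$$x-o=\frac{l_j(x)}{D}(a_i-o)-\frac{l_i(x)}{D}(a_j-o).$$

The two quotients have a common sign, constant on the cell. Lemma 3.1 gives the assertion, with $i$ and $j$ interchanged if that sign is negative.

In the general case, take regular norms $N^q\to N$ and non-collinear triples $a_i^q\to a_i$. Write the corresponding lines as $\langle u_i^q,x-a_i^q\rangle=0$, with Euclidean unit vectors $u_i^q$. For $s\in\{-1,1\}^3$, the set

$$C_s^q=\{x: s_i\langle u_i^q,x-a_i^q\rangle>0,\ i=1,2,3\}$$

is a cell or is empty, so some pair $(i,j)$ is valid on it. Pass to a subsequence along which these eight pairs are constant and $u_i^q\to u_i$. Let $L_i$ be the line $\langle u_i,x-a_i\rangle=0$. A point with sign vector $s$ relative to these lines belongs to $C_s^q$ for all large $q$, and the inequality passes to the limit. □

**Theorem 3.1.** *Consider any norm on $\mathbb R^2$, any demand points and any positive weights, and let $k=3\sum_c\binom{m_c}{3}$.*

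(i) *There are at most $k$ lines such that, for each of their cells, every class splits into at most two lists along which $d_i(x)$ is non-decreasing for all $x$ in the cell.*

(ii) *The number of proper ordered regions satisfies*

$$R\le\Big(1+\frac{k(k+1)}2\Big)\Phi(\omega)\le M^6\,\Phi(\omega).$$

**Proof.** Draw the lines of Lemma 3.2 for every three indices of a common class. Fix a cell $C$ and a class. For indices of this class, write $i\prec j$ if $d_i\le d_j$ on $C$ and either $d_i\not\equiv d_j$ on $C$ or $i<j$. This is a strict partial order. By Lemma 3.2, any three indices include a comparable pair. Dilworth's theorem [17] states that a finite partial order without $r+1$ pairwise incomparable elements is a union of $r$ chains. Taking $r=2$ gives (i).

The witnesses of a permutation form an open set, so each proper region has a witness in some cell. There the permutation is a merge of the lists in (i). If class $c$ has lists of sizes $l_c$ and $m_c-l_c$, the number of merges is

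$$\frac{M!}{\prod_c l_c!\,(m_c-l_c)!}\le\Phi(\omega).$$

Finally, $k$ lines have at most $1+k(k+1)/2$ cells, and $k\le M^3/2$. □

## 4. Norms with many ordered regions

We now realize all the merges counted by $\Phi(\omega)$. The demand points of each list are placed close together, so that the facility sees them through an almost flat part of the unit sphere. A slight bending of these parts then decides the order.

We use the following observation. Let $0=\tau_0<\tau_1<\dots<\tau_r$, and let $n_1<\dots<n_r$ be integers. For large $K$, the piecewise linear function with

$$V(0)=0,\qquad V(\tau_i)=K^{n_i},\quad i=1,\dots,r, \tag{2}$$

is increasing and convex. Indeed, its $i$th slope is asymptotic to $K^{n_i}/(\tau_i-\tau_{i-1})$ as $K\to\infty$.

### 4.1. Perturbation of a given norm

**Lemma 4.1.** *Let $N_0$ be a regular norm on $\mathbb R^n$. Let $J_1,\dots,J_s$ be a partition of $\{1,\dots,M\}$ such that all indices of $J_j$ have the same weight $\nu_j$. Suppose that $v,u_1,\dots,u_s$ are pairwise non-parallel vectors with*

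$$N_0(u_j)=1,\qquad \langle\nabla N_0(u_j),v\rangle=1/\nu_j,\quad j=1,\dots,s. \tag{3}$$

*Then for each $\varepsilon\in(0,1)$ there are demand points and a norm $N$ with $(1-\varepsilon)N_0\le N\le(1+\varepsilon)N_0$, such that every permutation that lists each $J_j$ in increasing order has a witness on the line $\mathbb Rv$.*

**Proof.** Let $\pi^1,\dots,\pi^T$ be these permutations, and let $\rho_t(i)$ be the position of $i$ in $\pi^t$. Put

$$g_j=\langle\nabla N_0(u_j),\cdot\,\rangle,\qquad q_j=u_j/\nu_j,\qquad e_j=v-q_j.$$

Then $g_j(q_j)=1/\nu_j$, $g_j(e_j)=0$ and $|g_j|\le N_0$. Strict convexity gives $|g_l(q_j)|<1/\nu_j$ for $l\ne j$. Since $q_j$ and $e_j$ are independent, there is a linear functional $h_j$ with $h_j(q_j)=0$ and $h_j(e_j)=1/\nu_j$.

For $\theta\in(0,1)$, $t=1,\dots,T$ and $i\in J_j$, define

$$x^t=(\theta^{-Mt}-1)v,\qquad a_i=-q_j-(1-\theta^i)e_j.$$

Then

$$x^t-a_i=\theta^{-Mt}y_{t,i},\qquad\text{where } y_{t,i}=q_j+\tau_{t,i}e_j,\quad \tau_{t,i}=1-\theta^{Mt+i}.$$

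Fix $\theta$ so close to 1 that the demand points are distinct and, for all $t$, $j$ and $i\in J_j$,

$$(1-\varepsilon)N_0(y_{t,i})<1/\nu_j,\qquad |g_l(y_{t,i})|<1/\nu_j\quad(l\ne j). \tag{4}$$

For $i\in J_j$, both $\tau_{t,i}$ and $Mt+\rho_t(i)$ increase strictly in the lexicographic order of $(t,i)$. By (2), a single large $K$ gives convex piecewise linear functions $V_1,\dots,V_s$ with

$$V_j(\tau_{t,i})=K^{Mt+\rho_t(i)},\qquad i\in J_j.$$

Write $V_j(\tau)=\max_{(\alpha,\beta)\in E_j}(\alpha+\beta\tau)$ with $E_j$ finite. For $\eta>0$, define

$$N(y)=\max\Big\{(1-\varepsilon)N_0(y),\ \max_j\max_{(\alpha,\beta)\in E_j}\big|g_j(y)+\eta\,(\alpha g_j(y)+\beta h_j(y))\big|\Big\}.$$

This is a norm, and it satisfies the required inequalities when $\eta$ is small.

Let $i\in J_j$. At $y_{t,i}$, the terms with index $j$ equal $|1+\eta(\alpha+\beta\tau_{t,i})|/\nu_j$. For small $\eta$ their maximum is $(1+\eta V_j(\tau_{t,i}))/\nu_j$, while all the other terms are below $1/\nu_j$ by (4). There are finitely many points $y_{t,i}$, so one $\eta$ serves for all of them. Therefore

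$$d_i(x^t)=\theta^{-Mt}\big(1+\eta K^{Mt+\rho_t(i)}\big),\qquad i=1,\dots,M,$$

and $x^t$ is a witness of $\pi^t$. □

**Theorem 4.1.** *Fix positive weights $\omega_1,\dots,\omega_M$.*

(i) *The norms on $\mathbb R^2$ for which some demand points give $R\ge\Phi(\omega)$ form an open dense set.*

(ii) *For $n\ge3$, the norms on $\mathbb R^n$ for which some demand points give $R=M!$ form an open dense set.*

**Proof.** Both sets are open, because finitely many strict inequalities survive a small change of the norm. For density, it suffices to apply Lemma 4.1 to an arbitrary regular norm $N_0$.

Choose $v$ with $N_0(v)>1/\min_i\omega_i$. On the unit sphere of $N_0$, the function $\varphi(u)=\langle\nabla N_0(u),v\rangle$ is continuous and odd, and it equals $\pm N_0(v)$ at $\pm v/N_0(v)$. Each open half-plane bounded by $\mathbb Rv$ meets the sphere in an arc joining these two points. On each such arc, $\varphi$ takes all the values $1/\omega_i$.

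If $n=2$, there are two arcs. Split each class into sets $J_j$ of sizes $\lfloor m_c/2\rfloor$ and $\lceil m_c/2\rceil$, assign them to different arcs, and discard empty sets. If $n\ge3$, there are infinitely many disjoint arcs. Take the $J_j$ to be singletons and assign them all to different arcs.

In both cases, choose $u_j$ on the arc of $J_j$ with $\varphi(u_j)=1/\nu_j$. These points are distinct, because any two differ in their arcs or in their values of $\varphi$. No two are opposite, because $\varphi$ is odd and these values are positive. Thus Lemma 4.1 applies, and it provides $\Phi(\omega)$ and $M!$ permutations, respectively. □

**Remark 4.1.** These open dense sets contain regular norms arbitrarily close to any $\ell_p$-norm, so differentiability and strict convexity do not preserve the polynomial bounds. By Baire's theorem, a residual set of norms satisfies Theorem 4.1 for all $M$ and all rational weights at once. Studying a counting problem for most norms in this sense follows [18].

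**Corollary 4.1.** *Let $R_w(M)$ be the maximum of $R$ over all planar norms and all instances with $M$ demand points and at most $w$ distinct weights. Then*

$$\frac{(2w)^M}{(M+1)^{2w-1}}\le R_w(M)\le M^6(2w)^M.$$

*In particular, $R_w(M)^{1/M}\to2w$ for fixed $w$.*

**Proof.** The upper bound follows from Theorem 3.1. If the class sizes differ by at most one, $\Phi(\omega)$ is the largest multinomial coefficient with $2w$ parts. There are at most $(M+1)^{2w-1}$ such coefficients, and their sum is $(2w)^M$. Now apply Theorem 4.1. □

### 4.2. Equal weights

For equal weights, $\Phi(\omega)$ has order $2^M/\sqrt M$. The next result therefore shows that the factor $M^6$ in Theorem 3.1 cannot be replaced by a constant.

**Proposition 4.1.** *For each $M$ there is a polyhedral norm on $\mathbb R^2$ for which the points $a_i=(i,0)$, with unit weights, give $R\ge2^{M-1}$.*

**Proof.** Let $\pi^1,\dots,\pi^T$ be the permutations in which every initial segment is a set of consecutive integers. There are $T=2^{M-1}$ of them. Define $\rho_t$ as before, and put $x^t=(\pi^t_1+\tfrac12,\,(2M)^{-t})$. Then

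$$x^t-a_i=(2M)^{-t}(\tau_{t,i},1),\qquad \tau_{t,i}=(2M)^t\big(\pi_1^t+\tfrac12-i\big).$$

We have $|\tau_{t,i}|<|\tau_{t+1,i'}|$ for all $i,i'$. For fixed $t$, the position $\rho_t(i)$ increases as $i$ moves away from $\pi_1^t$ in either direction. Hence, on each side of zero, $Mt+\rho_t(i)$ increases strictly with $|\tau_{t,i}|$.

Applying (2) on both sides, we obtain a convex function $V(\tau)=\max_{(\alpha,\beta)\in E}(\alpha+\beta\tau)$, with $E$ finite, such that $V(\tau_{t,i})=K^{Mt+\rho_t(i)}$. Put

$$N(y)=\max_{(\alpha,\beta)\in E}|y_2+\eta(\alpha y_2+\beta y_1)|.$$

For small $\eta>0$ this is a norm, because $\beta$ takes both signs, and $d_i(x^t)=(2M)^{-t}(1+\eta K^{Mt+\rho_t(i)})$. Thus $x^t$ is a witness of $\pi^t$. □

### 4.3. Regions containing an optimal solution

One might hope that few regions can contain the solution of a convex problem. The following result rules this out.

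**Proposition 4.2.** *Consider an instance with a regular norm on $\mathbb R^2$ and $R$ proper regions. Three demand points of weight $\omega_1$ can be added so that, as $0<\lambda_1<\dots<\lambda_{M+3}$ varies, witnesses of at least $R$ different permutations occur as the unique solution of* (1).

**Proof.** As $g_1,g_2$ range over the dual unit circle, the dual norm of $3g_1+4g_2$ takes all values from 1 to 7. Hence there are dual unit vectors with $3g_1+4g_2+5g_3=0$, and they are pairwise independent. Write $g_j=\nabla N(u_j)$ with $N(u_j)=1$, and add the points $b_j=-jr\,u_j$, $j=1,2,3$.

Fix one witness for each original proper region, and let $x$ be the one for $\sigma$. For large $r$, the three largest weighted distances at $x$ belong to $b_1,b_2,b_3$, in increasing order. Also $\nabla N(x-b_j)\to g_j$ as $r\to\infty$. Let $z$ be a subgradient of $\sum_{i\le M}i\,d_{\sigma_i}$ at $x$. For large $r$ and small $\eta>0$, the equation

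$$\eta z+\omega_1\big(\mu_1\nabla N(x-b_1)+\mu_2\nabla N(x-b_2)+5\nabla N(x-b_3)\big)=0$$

has a solution $(\mu_1,\mu_2)$ close to $(3,4)$. For $\lambda=(\eta,2\eta,\dots,M\eta,\mu_1,\mu_2,5)$ we then have $0\in\partial F(x)$. The vectors $x-b_j$ are pairwise non-parallel, so on each line through $x$ one of the three new terms is strictly convex. Thus $x$ is the only minimizer. One value of $r$ serves for all the chosen witnesses. □

## 5. Gauges and networks

Lemma 3.1 uses the symmetry of the norm. In this section we show that the growth rate $2w$ requires neither symmetry nor a linear structure. We replace the two sorted lists by a weaker condition, whose counting argument is familiar from Arrow's single-peaked domains in social choice (see [19]).

**Lemma 5.1.** *Let $\Sigma$ be a set of permutations. Suppose that any three indices of a common class include one that is first among the three in no member of $\Sigma$. Then $|\Sigma|\le\Psi(\omega)$.*

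**Proof.** Consider the orders that $\Sigma$ induces on class $c$. A given initial segment can be followed by at most two different indices, since three would contradict the hypothesis. The last index is forced, so there are at most $2^{m_c-1}$ orders. The orders of the classes can be merged in $M!/\prod_c m_c!$ ways. □

### 5.1. Gauges

Let $\gamma$ be the gauge of a compact convex subset of $\mathbb R^2$ with the origin in its interior, and let $d_i(x)=\omega_i\gamma(x-a_i)$.

**Theorem 5.1.** *For every planar gauge and every instance, $R\le M^6\,\Psi(\omega)$.*

**Proof.** Small perturbations do not decrease $R$. We may therefore assume that $\gamma$ is regular and that no three demand points are collinear.

Let $a,b,c$ be demand points of one class. The winding argument in Lemma 3.2 does not use symmetry, so there is a point $o$ with $\gamma(o-a)=\gamma(o-b)=\gamma(o-c)$. Every $z\ne o$ on the segment $[o,a]$ satisfies

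$$\gamma(z-a)=\gamma(o-b)-\gamma(o-z)<\gamma(z-b).$$

Indeed, equality would place $b$ on the ray from $o$ through $a$, and force $b=a$. The same holds with $c$ in place of $b$.

The gradient of $\gamma$ takes every direction, so we can choose $v$ with $\langle\nabla\gamma(v),a-b\rangle>0$ and $\langle\nabla\gamma(v),a-c\rangle>0$. For $z=a+sv$ with $s\ge0$,

$$\gamma(z-b)\ge\langle\nabla\gamma(v),z-b\rangle>s\gamma(v)=\gamma(z-a),$$

and likewise for $c$. The segment and this ray form a simple curve $\Gamma_a$ from $o$ to infinity. On it, except at $o$, the point $a$ is strictly the nearest of the three. Define $\Gamma_b$ and $\Gamma_c$ in the same way.

These curves meet only at $o$, so they divide the plane into three parts. Let $x$ lie in the part bounded by $\Gamma_a$ and $\Gamma_b$. The segment $[c,x]$ meets one of these two curves, say $\Gamma_a$ at $z$. Then

$$\gamma(x-a)\le\gamma(x-z)+\gamma(z-a)\le\gamma(x-z)+\gamma(z-c)=\gamma(x-c).$$

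Thus $c$ is never strictly the nearest in this part.

The three curves lie on six lines. Taking all triples gives fewer than $M^3$ lines, and hence at most $M^6$ cells. Lemma 5.1 applies to the permutations with a witness in any one cell. □

### 5.2. Networks

Consider a finite connected undirected network with positive edge lengths, embedded in a closed connected surface of Euler genus $g$. Planar networks have $g=0$. The demand points and the facility may be any points of the network, and $d_i(x)$ is $\omega_i$ times the shortest path distance from $a_i$ to $x$.

**Theorem 5.2.** *There is a constant $C_g$, depending only on $g$, such that every such instance has $R\le C_gM^6\,\Psi(\omega)$, whatever the size of the network.*

**Proof.** We may assume that the demand points of each class are distinct, since otherwise $R=0$. Choose one witness for each proper region. Subdivide edges so that the witnesses and demand points are vertices. After further subdivision, extend the network to a triangulation of the surface, making the new edges so long that the old distances do not change. Finally, perturb the lengths so that different sets of edges have different total lengths, keeping the order at each witness.

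Shortest paths are now unique, and no vertex is equidistant from two different vertices. Call a shortest path or a single edge a *piece*. The intersection of two pieces has at most two connected components. Two triangles belong to the same *face* of a subgraph if they are joined by a sequence of adjacent triangles that crosses no edge of the subgraph.

For every three demand points of a common class, take the subgraph given by Lemma A.1 in Appendix A. The union $H$ of these subgraphs consists of $K\le c_gM^3$ pieces. Add the pieces one at a time. Each meets the union of the earlier ones in at most $2K$ components, so it raises the cycle rank by at most $2K$. A forest has one face, and each further edge creates at most one more. Hence $H$ has at most $2K^2+1$ faces.

Assign each witness to a triangle of which it is a vertex. A face of $H$ with a single triangle receives at most three witnesses. Any other face lies, for each triple, in a face of the corresponding subgraph that has more than one triangle. By Lemma A.1, the permutations of its witnesses satisfy the hypothesis of Lemma 5.1. Therefore $R\le(2K^2+1)\max\{3,\Psi(\omega)\}$. □

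**Corollary 5.1.** *For fixed $w$, the growth rate $2w$ of Corollary 4.1 also holds for planar gauges, and for undirected networks on any fixed closed surface.*

**Proof.** The upper bounds follow from $\Psi(\omega)\le(2w)^M$, and every norm is a gauge. For networks, take an instance in a normed plane and one witness for each proper region. Join every two of these points and demand points by a segment, place vertices at the crossings, and measure the edges with the norm. The resulting planar network preserves all distances between these points. □

## 6. Concluding remarks

We have determined the largest number of proper ordered regions in a normed plane up to a factor $M^6$, for every vector of positive weights. The polynomial count enjoyed by $\ell_p$-norms is lost under arbitrarily small perturbations of the norm. What remains for every planar norm is a partition into polynomially many convex cells, in which sorting the distances of one class amounts to merging two fixed lists.

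For solution methods, Theorem 4.1 and Proposition 4.2 show that counting regions cannot give a polynomial bound for general smooth norms, even if only the regions that can contain an optimum are counted. They do not show that the convex problem is hard to solve.

We have not determined the polynomial factor. For equal weights, our bounds are $2^{M-1}$ and $O(M^{11/2}2^M)$, and it would be interesting to know whether the maximum is $O(2^M)$.

## Appendix A

We use the triangulated network and the terms introduced in the proof of Theorem 5.2. The argument is a variant of the tree–cotree decomposition [20].

**Lemma A.1.** *Let $a,b,c$ be distinct vertices, and color each vertex by the nearest of them. There is a subgraph, formed by at most $c_g$ pieces, such that each face either is a single triangle or has at most two colors among the vertices of its triangles. The constant $c_g$ depends only on $g$.*

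**Proof.** The shortest paths from the vertices to their nearest point among $a,b,c$ form a spanning forest $W$ with three trees, one of each color.

Suppose that $t$ triangles have all three colors. Put a new vertex in each, join it to the three corners, and contract the three trees. This embeds $K_{3,t}$ in the surface. Euler's formula gives $3t\le2(t+3)-4+2g$, that is, $t\le2g+2$.

Let $D$ be the graph whose nodes are the triangles, with an edge for each common side not in $W$. It is connected, because a forest does not separate the surface. By Euler's formula its cycle rank is $g+2$. The triangles with a vertex of a given color induce a connected subgraph of $D$, as one sees by walking around the tree of that color.

Delete $g+2$ edges of $D$ to obtain a tree. Then delete all edges at the triangles with three colors. This removes at most $7g+8$ edges in total and leaves a forest $D'$. The triangles with a vertex of a given color now form at most $7g+9$ subtrees of $D'$. Consider these subtrees for all three colors. For every two that are disjoint and lie in the same component of $D'$, delete an edge that separates them. Let $D''$ be the resulting forest.

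Suppose that a component of $D''$ meets subtrees of all three colors. By construction these three subtrees intersect pairwise, and pairwise intersecting subtrees of a tree have a common node. That node is a triangle with three colors, so it is isolated in $D'$. Hence the component is this single triangle.

Let $E$ be the set of network edges corresponding to the edges deleted from $D$. Its size is bounded in terms of $g$, and the faces of $W\cup E$ are the components of $D''$. Keep only $E$ and the paths of $W$ from the endpoints of $E$ to their roots $a$, $b$ or $c$. This subgraph consists of at most $3|E|$ pieces. It arises from $W\cup E$ by repeatedly removing pendant edges and isolated vertices, which does not change the faces. □
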